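# The Price of Stability: Lower Bounds for Positive Limit Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable and type-consistent fragments of limit Datalog were proposed to make recursion with integer arithmetic tractable while still covering the usual data analysis tasks. We study how far programs without negation can meet both goals. As first defined, stability is no restriction: every limit-linear program has a stable equivalent, so entailment remains coNP-complete in data complexity. We therefore consider *strong stability*, which repairs the definition and subsumes type-consistency. Our main result is that, when the numbers in the data are unbounded, no strongly stable program computes a capped sum over a partial attribute, the value of a maximum flow, or the diameter of a weighted graph. This holds on ordered datasets, with arbitrary built-in arithmetic, and even if a constant additive error is allowed. Finally, we classify all fixed combinations of shortest-path distances by min, max, and +. A type-consistent program can compute such a combination exactly when it is concave, and a strongly stable program exactly when it never rises after a plateau along a coordinate axis.

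## 1 Introduction

Many data analysis tasks combine recursion with arithmetic, and several systems let users specify them as Datalog rules [Seo et al., 2015; Shkapsky et al., 2016]. Since the unrestricted combination is undecidable, Kaminski et al. [2017] introduced *limit Datalog*, where a derived numeric predicate retains only the best value for each tuple of objects. They proved that entailment for *limit-linear* programs is coNP-complete in data complexity. To obtain tractability, they proposed the semantic condition of *stability* and its syntactic special case, *type-consistency*.

Later work added negation [Kaminski et al., 2018] and existential rules [Berent et al., 2022], and showed that limit-linear programs with suitable forms of negation capture coNP and $\Delta_2^{\mathrm P}$ on ordered datasets [Kaminski et al., 2022]. These results do not say which numbers the tractable positive fragments can compute from weighted data.

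For example, suppose that the objects are ordered by $\mathit{first}$ and $\mathit{next}$, and that some of them have a nonnegative value. The following rules, where $\mathit{sum}$ and $\mathit{out}$ are max predicates, add up the values and cap the result at $b$.

$$
\begin{aligned}
\mathit{first}(x)&\to \mathit{sum}(x,0) &&(1)\\
\mathit{first}(x)\land \mathit{val}(x,a)&\to \mathit{sum}(x,a) &&(2)\\
\mathit{sum}(x,m)\land \mathit{next}(x,y)&\to \mathit{sum}(y,m) &&(3)\\
\mathit{sum}(x,m)\land \mathit{next}(x,y)\land \mathit{val}(y,a)&\to \mathit{sum}(y,m+a) &&(4)\\
\mathit{sum}(x,m)\land \mathit{cap}(b)\land (m\le b)&\to \mathit{out}(m) &&(5)
\end{aligned}
$$

Rule (5) has the same form as the bandwidth rule in Example 7 of Kaminski et al. [2017], and it violates stability. This alone does not exclude a stable program for the same task. Indeed, if *every* object has a value, a type-consistent program can compute the total a second time in a min predicate, compare it with $b$, and output the smaller of the two. We show that no such workaround exists when values may be missing, provided that stability is defined so that the evaluation algorithm works.

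We obtain three results.

- The original definition of stability overlooks values that reach the head of a rule through comparisons. We use this to turn every limit-linear program into a stable one, so the tractability theorem of Kaminski et al. [2017] fails as stated unless P = NP (Theorem 2). Closing the gap yields strong stability.
- No strongly stable program computes a query in which an arbitrarily long sum meets a cap (Theorem 7). This covers capped sums, maximum flow, eccentricity, and diameter, and it needs no complexity-theoretic assumption.
- For combinations of shortest-path distances by min, max, and +, we give matching upper and lower bounds for both tractable fragments (Theorem 10). For instance, $d_1+d_2+\max(d_1,d_2)$ has a strongly stable program but no type-consistent one, and $\max(d_1,d_2)$ has neither.

The last two results concern positive programs that output the number in question, on datasets whose numbers can be arbitrarily large.

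The closest lower bounds known to us are for tropical circuits [Jukna, 2015], where it is a standard observation that $(\min,+)$ circuits compute only concave functions [Jukna, 2020]. That observation does not apply here, because limit programs can subtract, multiply, and compare input numbers and branch on the outcome.

As we recall them, later accounts of limit Datalog [Cuenca Grau et al., 2019; Kaminski et al., 2022] do take dependencies through comparisons into account. We thus do not claim that the need for a repair is new. Strong stability is designed to include such repairs, and our proofs do not depend on their wording.

Complete proofs appear in the appendix. Numbered statements of Kaminski et al. [2017] refer to its arXiv version.

## 2 Preliminaries

**Syntax.** A predicate is an *object* predicate, an *ordinary numeric* predicate, or a *limit* predicate of type min or max. A numeric predicate has exactly one numeric position, the last. A *program* is a finite set of facts and of rules with object or limit heads. Rule bodies consist of function-free standard atoms and of comparisons between terms over $+$, $-$, and $\times$. Each object variable of a rule occurs in a standard body atom, and each numeric variable occurs in at most one.

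Like Kaminski et al. [2018], we admit *auxiliary* numeric variables, which occur in no standard body atom and range over $\mathbb Z$. They are only a convenience. Such a variable can be replaced by $n_1-n_2$ after adding body atoms $Z(n_1)$ and $Z(n_2)$, where $Z$ is a fresh max predicate with the single fact $Z(0)$.

A *semi-ground instance* of a rule replaces its object variables and the variables of its ordinary numeric atoms by constants. The *semi-grounding* of a program consists of all such instances over its constants. In a *limit-linear* program, the terms of these instances are linear [Kaminski et al., 2017, Definition 17].

A *dataset* is a finite set of object and ordinary numeric facts. It is *functional* if each numeric predicate has at most one fact per tuple of objects. It is *ordered* if its facts over $\mathit{first}$, $\mathit{next}$, and $\mathit{last}$ enumerate its objects.

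**Semantics.** All interpretations are limit-closed: with a max (min) fact $B(\mathbf b,k)$, they contain $B(\mathbf b,k')$ for all $k'\le k$ (all $k'\ge k$). A *register* is a pair $v=(B,\mathbf b)$ of a limit predicate and a tuple of objects. Its *value* $J(v)\in\mathbb Z\cup\{\pm\infty\}$ in an interpretation $J$ is

$$
\sup\{k\mid B(\mathbf b,k)\in J\}\ \text{ if $B$ is max},\qquad \sup\{-k\mid B(\mathbf b,k)\in J\}\ \text{ if $B$ is min}.
$$

Thus, larger values always carry more information.

A semi-ground rule $r$ is *applicable* to $J$ if $J$ satisfies the body of one of its ground instances. If $r$ has a limit head, then $r(J)$ is the value of the head register in the facts that $r$ derives from $J$. This is $-\infty$ if $r$ is not applicable. For a fixed program $\mathcal P$, the *closure* $J_{\mathcal D}$ is the least model of $\mathcal P\cup\mathcal D$. It is the union of the *stages* obtained by repeatedly applying all rules, starting from $\emptyset$.

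**Type-consistency.** Our lower bound uses the following consequence of Definition 31 of Kaminski et al. [2017]. A semi-ground type-consistent rule is applicable to $J$ exactly when its object and ordinary body atoms are in $J$, its body registers have values above $-\infty$, and certain expressions

$$
\gamma_0+\sum\nolimits_u \gamma_u\,J(u) \tag{6}
$$

over its body registers $u$ are nonnegative. In that case, if the rule has a limit head, $r(J)$ also has the form (6). Each $\gamma_u$ is a natural number, with $0\cdot\infty=0$. Moreover, $\gamma_0$ and all $\gamma_u$ are polynomials in the numbers substituted into the ordinary atoms.

**Queries.** A *query* is a function $F$ from a class $\mathcal C$ of datasets to $\mathbb Z$. A program *computes* $F$ if $J_{\mathcal D}(\mathit{out})=F(\mathcal D)$ for each $\mathcal D\in\mathcal C$, where $\mathit{out}$ is a unary limit predicate. A cost, such as a distance, is stored in a min predicate, so the corresponding query is the negated cost. A program $\mathcal P$ is type-consistent *on* $\mathcal C$ if $\mathcal P\cup\mathcal D$ is type-consistent for each $\mathcal D\in\mathcal C$.

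## 3 Complexity of Entailment: Two Notions of Stability

Stability is a condition on a weighted graph that records how values flow between registers. We make the choice of edges a parameter.

**Definition 1.** *An* edge assignment *$E$ maps each semi-ground rule $r$ with a limit head to a set $E(r)$ of its body registers. For a semi-ground program $\mathcal Q$, an interpretation $J$, and registers $u$ and $v$ with $J(u)$ finite and $J(v)>-\infty$, the* weight *of $(u,v)$ is*

$$
\mu_J(u,v)=\max\{r(J)\mid r\in\mathcal Q\text{ has head register }v\text{ and }u\in E(r)\}-J(u),
$$

*where $\max\emptyset=-\infty$. Program $\mathcal Q$ is* $E$-stable *if $\mu_J(u,v)\le\mu_{J'}(u,v)$ whenever $J\subseteq J'$ and both weights are defined.*

Let $E_0(r)$ consist of the body registers whose variable occurs in the head of $r$. A limit-linear program is *stable* in the sense of Kaminski et al. [2017, Definition 24] if its semi-grounding is $E_0$-stable. Their additional condition for $J(u)=\infty$ follows by letting a finite $J(u)$ grow.

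### 3.1 The Original Definition

**Theorem 2.** *Each limit-linear program $\mathcal P$ can be transformed in linear time into a limit-linear program $\mathcal P'$ without auxiliary variables such that, for each dataset $\mathcal D$, program $\mathcal P'\cup\mathcal D$ is stable and entails the same facts as $\mathcal P\cup\mathcal D$ over the original predicates. Hence, entailment for stable programs is coNExpTime-complete in combined and coNP-complete in data complexity.*

The transformation adds the fact $Z(0)$ for a fresh max predicate $Z$. It replaces each rule $\varphi\to B(\mathbf t,s)$ with a max head by

$$
\varphi\land Z(n_1)\land Z(n_2)\land Z(n_3)\land(n_1-n_2\le s+n_3)\to B(\mathbf t,n_1-n_2), \tag{7}
$$

and it treats min heads dually. All edges now start at $Z$, so the graph has no cycles.

In particular, Algorithm 1 of Kaminski et al. [2017] never terminates on the transform of $A(0)$ and $A(m)\to A(m+1)$, where $A$ is a max predicate. Their Lemma 27 and Theorem 28 are therefore false as stated, and their Theorem 29 would imply P = NP.

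### 3.2 Strongly Stable Programs

The problem with $E_0$ is that $r(J)$ can depend on registers outside $E_0(r)$. We allow any assignment without this defect.

**Definition 3.** *An edge assignment $E$ is* faithful *if $r(J)=r(J')$ whenever $r$ is applicable to both $J$ and $J'$ and these agree on $E(r)$. A program $\mathcal P$ is* strongly stable *on a class $\mathcal C$ if there is a faithful assignment $E$ for the semi-ground instances of its rules such that the semi-grounding of $\mathcal P\cup\mathcal D$ is $E$-stable for each $\mathcal D\in\mathcal C$.*

For example, one obtains a faithful assignment by taking all registers whose variable is linked to the head by a chain of atoms that share variables.

A sufficient condition for $E$-stability is that each rule satisfies

$$
r(J')\ \ge\ r(J)+J'(u)-J(u) \tag{8}
$$

for all $J\subseteq J'$ and all $u\in E(r)$ that are finite in both. Type-consistent programs are thus strongly stable: let $E(r)$ contain the registers with $\gamma_u>0$ in the expression for $r(J)$.

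Faithfulness suffices to rescue the evaluation method of Kaminski et al. [2017]. This method starts from $\emptyset$ and works in rounds until nothing changes. Each round first sets to $\infty$ all registers on a positive-weight cycle of finite registers, and then adds the consequences of all rules.

**Proposition 4.** *If $E$ is faithful and $\mathcal Q$ is $E$-stable, then this method computes the closure of $\mathcal Q$ in $O(|\mathcal Q|^2)$ rounds.*

Our lower bounds rest on another consequence of strong stability: any gain in a register from which the output is computed passes undiminished to the output.

**Lemma 5.** *Let $\mathcal P$ be strongly stable on $\mathcal C$ via $E$, and let $\mathcal D\in\mathcal C$ with $J_{\mathcal D}(\mathit{out})$ finite. There is a set $S$ of registers containing $\mathit{out}$, called the* support*, and for each $v\in S$ a semi-ground instance $r_v$ of a rule or fact of $\mathcal P$ with head register $v$, such that*

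1. *$J_{\mathcal D}(v)=r_v(J_{\mathcal D})$ is finite and $E(r_v)\subseteq S$;*
2. *the relation "$u\in E(r_v)$" is acyclic on $S$; and*
3. *if $\mathcal D\subseteq\mathcal D'\in\mathcal C$ and $J_{\mathcal D'}(\mathit{out})$ is finite, then each $v\in S$ satisfies*
$$J_{\mathcal D'}(v)-J_{\mathcal D}(v)\le J_{\mathcal D'}(\mathit{out})-J_{\mathcal D}(\mathit{out}).$$

## 4 Inexpressibility: Capped Queries

We now isolate the feature of rules (1)–(5) that strongly stable programs cannot reproduce.

Let $n$, $w$, and $N$ be positive integers. An *instance* $\omega$ chooses, in each *layer* $i\in\{1,\dots,n\}$, a *slot* $j_i\in\{1,\dots,w\}$ and a number $a_i\in\{0,\dots,4N\}$. Its *shortfall* is $\delta(\omega)=2nN-\sum_i a_i$. Two instances are *compatible* if they choose the same number in each layer where they choose the same slot.

**Definition 6.** *A query $F$ on $\mathcal C$* has a cap *if there are integers $\lambda,C\ge1$ and an ordinary numeric predicate $A$ with the following property. For all $n$ and $w$, there are a set $O$ of at most $Cnw$ objects and distinct tuples $\mathbf o_{ij}$ over $O$, and then for each $N$ there are*

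- *a functional dataset $\mathcal B$ over $O$ with no fact of the form $A(\mathbf o_{ij},\cdot)$,*
- *a function $\eta$ from $\{0,\dots,4N\}$ to $\mathbb Z$, and*
- *an integer $c$,*

*such that the datasets $\mathcal D_\omega=\mathcal B\cup\{A(\mathbf o_{ij_i},\eta(a_i))\mid 1\le i\le n\}$ satisfy two conditions:*

1. *if $\omega$ and $\omega'$ are compatible, then $\mathcal D_\omega\cup\mathcal D_{\omega'}\in\mathcal C$ and $F(\mathcal D_\omega\cup\mathcal D_{\omega'})\le c$; and*
2. *if $0\le\delta(\omega)\le N$, then $F(\mathcal D_\omega)=c-\lambda\,\delta(\omega)$.*

Dataset $\mathcal B$ can contain an order, as well as any other fixed relations on the objects.

**Theorem 7.** *Let $F$ be a query on $\mathcal C$ that has a cap, and let $\varepsilon\ge0$. No program that is strongly stable on $\mathcal C$ satisfies $|J_{\mathcal D}(\mathit{out})-F(\mathcal D)|\le\varepsilon$ for all $\mathcal D\in\mathcal C$. This holds even if rules can use arbitrary functions and relations on the integers.*

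The proof considers random instances with a fixed shortfall $\delta$. By Lemma 5, adding a compatible instance can improve a support register only by $O(\delta)$. A kernel argument, in the spirit of the sunflower lemma [Erdős and Rado, 1960] and of spread approximations [Kupavskii and Zakharov, 2024], then shows that each such register lies $O(\delta)$ below a reference value that depends on few layers. We call this difference its *deficit*.

A rule computes the deficit of its head from the deficits in its body and from few layers, and these layers reveal almost nothing about $\delta$. By a compactness argument, we can choose $\delta$ far above all deficits that are likely to be computed in this way. The deficit of the output, however, must be about $\lambda\delta$.

**Corollary 8.** *On ordered, functional datasets with nonnegative numbers, no strongly stable program computes any of the following, even up to an additive constant:*

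- *the capped sum defined by rules (1)–(5);*
- *the value of a maximum flow between two given vertices;*
- *the diameter of a connected, undirected, weighted graph; or*
- *the eccentricity of a given vertex in such a graph.*

## 5 Classification: Aggregates of Distances

We next show that caps are the only obstacle for a large family of queries, and we locate the corresponding boundary for type-consistency.

Fix distinct objects $\mathit{src},t_1,\dots,t_q$. Let $\mathcal G_q$ be the class of ordered, functional datasets in which a ternary predicate $\mathit{edge}$ describes a directed graph with nonnegative weights and each $t_i$ is reachable from $\mathit{src}$. Let $d_i$ be the distance from $\mathit{src}$ to $t_i$, and let $\mathbf 1_i$ be the $i$-th unit vector.

**Definition 9.** *An* aggregate *is an expression $f$ built from variables $x_1,\dots,x_q$ using $\min$, $\max$, and $+$, viewed as a function on $\mathbb R_{\ge0}^q$. It* saturates *if there are $i$ and $\mathbf p\in\mathbb N^q$ with $p_i\ge1$ such that*
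$$f(\mathbf p-\mathbf 1_i)=f(\mathbf p)<f(\mathbf p+\mathbf 1_i).$$

**Theorem 10.** *For each aggregate $f$, the cost $f(d_1,\dots,d_q)$ is computed on $\mathcal G_q$*

1. *by a limit-linear program;*
2. *by a strongly stable program if and only if $f$ does not saturate, in which case the program can be chosen limit-linear; and*
3. *by a type-consistent program if and only if $f$ is concave.*

**Example 11.** Let $f=\sum_j\alpha_j x_{(j)}$, where $x_{(1)}\le\dots\le x_{(q)}$ are the sorted arguments and the $\alpha_j$ are natural numbers, not all zero. As one argument grows, its slope runs through $\alpha_1,\dots,\alpha_q$. Hence, a strongly stable program exists exactly when no zero in this sequence precedes a positive entry. A type-consistent program exists exactly when the sequence is nonincreasing. Thus, the minimum and the sum are type-consistent. For $q\ge3$, the sum plus the maximum is only strongly stable, and the maximum and the median are neither.

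We now describe the programs. At each point, $f$ equals one of finitely many linear forms with coefficients in $\mathbb N$. The hyperplanes on which two of these forms agree divide $\mathbb R_{\ge0}^q$ into closed, full-dimensional cones, which we call *cells*. On each cell $\Gamma$, function $f$ equals a single form $\ell_\Gamma$. Let $\mathit{sp}$ be the usual min predicate for the distance from $\mathit{src}$. For Claim 1, we use the following rule for each cell:

$$
\textstyle\bigwedge_i \mathit{sp}(t_i,m_i)\land(\mathbf m\in\Gamma)\to \mathit{out}(\ell_\Gamma(\mathbf m)). \tag{9}
$$

If $f$ is concave, the condition $\mathbf m\in\Gamma$ can be dropped, which makes the rule type-consistent.

If $f$ is only known not to saturate, we instead let the rule keep improving, at the reduced rate $1/q$, after $\mathbf m$ leaves $\Gamma$. Since stability requires rate at least 1, we measure distances in units of $q$, using min predicates $\mathit{sp}_0,\dots,\mathit{sp}_{q-1}$. Let $I_\Gamma$ be the set of indices with a positive coefficient in $\ell_\Gamma$. The program contains the following rules for all $c,c'\in\{0,\dots,q-1\}$, all $\mathbf c\in\{0,\dots,q-1\}^q$, and all cells $\Gamma$.

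$$
\to \mathit{sp}_0(\mathit{src},0) \tag{10}
$$

$$
\mathit{sp}_c(x,m)\land \mathit{edge}(x,y,a)\land(qm+c+a\le qm'+c')\to \mathit{sp}_{c'}(y,m') \tag{11}
$$

$$
\begin{gathered}
\textstyle\bigwedge_i \mathit{sp}_{c_i}(t_i,m_i)\land(q\mathbf n+\mathbf c\in\Gamma)\land\bigwedge_{i\in I_\Gamma}(m_i\le n_i)\\
\textstyle\to \mathit{out}\big(\ell_\Gamma(q\mathbf n+\mathbf c)-\sum_{i\in I_\Gamma}(n_i-m_i)\big)
\end{gathered} \tag{12}
$$

The lower bound in Claim 2 follows from Theorem 7. The one in Claim 3 needs a separate argument. Just on one side of a convex corner of $f$, a type-consistent program computes its output as a polynomial in the weights. We build a graph on the other side of the corner in which slightly longer paths keep all the relevant rules applicable. The program then evaluates the same polynomial and obtains a wrong answer.

## 6 Conclusion and Future Work

Stability as first defined does not lower the complexity of entailment, and its repair excludes tasks as simple as capping a sum. For aggregates of distances, we have determined exactly what each tractable positive fragment can compute.

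Several questions remain open. First, Theorem 7 uses numbers that are very large compared to the number of objects. It therefore does not settle the bandwidth example of Kaminski et al. [2017] itself, where path counts in an acyclic graph are at most exponential. Second, our inexpressibility results concern computing a number. For fixed $f$, the test $f(d_1,\dots,d_q)\le b$ against a bound in the data is always type-consistent, since it is a positive Boolean combination of linear tests. We do not know whether this extends to tests such as "the sum of all eccentricities is at most $b$". Third, our proofs rely on monotonicity in the data, so programs with negation would require different methods.

## A Proofs for Section 3

**Proof of Theorem 2.** First eliminate auxiliary variables as in Section 2. Then add $Z(0)$ for another fresh max predicate $Z$, and replace each rule with a max head and a nonempty body by (7). For a min head, use the comparison $(s-n_3\le n_1-n_2)$ instead. The result is limit-linear.

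Let $r'$ be a semi-ground instance of a new rule, and let $r$ be the corresponding instance of the old one. Whenever $J(Z)>-\infty$, term $n_1-n_2$ ranges over all integers, and $n_3$ ranges over the integers up to $J(Z)$. Hence $r'$ is applicable exactly when $r$ is, and then
$$r'(J)=r(J)+J(Z).$$
Register $Z$ has value 0 in the closure, so the same facts over the original predicates are entailed.

Moreover, $E_0(r')=\{Z\}$. For finite $J(Z)$, the weight of an edge $(Z,v)$ is thus the maximum of $r(J)$ over the replaced rules with head register $v$, which is monotone in $J$. For $J(Z)=\infty$, each applicable new rule yields $\infty$. Both conditions of Definition 24 of Kaminski et al. [2017] therefore hold.

The complexity bounds now follow from their Theorem 21, which states the same bounds for limit-linear programs. ∎

**Lemma A.1.** *Let $\mathcal Q$ be $E$-stable, let $J'$ be a model of $\mathcal Q$, and let $J\subseteq J'$. Let $r\in\mathcal Q$ be applicable to $J$, with head register $v$ such that $J'(v)<\infty$. Then each $u\in E(r)$ is finite in $J'$, and*
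$$J'(u)-J(u)\le J'(v)-r(J).$$

**Proof.** Since $r(J)\le r(J')\le J'(v)$, value $r(J)$ is finite and is attained by a ground instance. We adjust $J$ in two ways, both of which preserve $r(J)$ and $J\subseteq J'$. If $J(v)=-\infty$, then $v$ does not occur in the body of $r$, and we set $J(v)=r(J)$. If $J(u)=\infty$, we lower $J(u)$ to a sufficiently large integer.

For an integer $t$ with $J(u)\le t\le J'(u)$, let $J'_t$ be $J'$ with the value of $u$ lowered to $t$. Then $J\subseteq J'_t\subseteq J'$, and so
$$r(J)-J(u)\le\mu_J(u,v)\le\mu_{J'_t}(u,v)\le J'(v)-t.$$
This bounds $t$. Hence $J'(u)$ is finite, and the second adjustment did not occur. Taking $t=J'(u)$ gives the inequality. ∎

**Proof of Proposition 4.** Let $J^*$ be the closure, and consider a positive-weight cycle of finite registers in some $J\subseteq J^*$. If one of them is finite in $J^*$, then by Lemma A.1 all of them are, and each edge satisfies $\mu_J(u,v)\le J^*(v)-J^*(u)$. Summing along the cycle gives a contradiction. The method thus stays within $J^*$. When it stops, it has reached a model, which must be $J^*$.

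For termination, we shorten the Bellman–Ford-style argument of Kaminski et al. [2017]. Call a round *quiet* if no register becomes infinite in it and no rule is applicable in it for the first time. All but at most $2|\mathcal Q|$ rounds are quiet. A quiet round can only raise finite values to larger finite values. Let $J_i$ be the result of round $i$, and let $K\le|\mathcal Q|$ be the number of head registers.

Suppose that rounds $t,\dots,t+K+1$ are quiet and that round $t+K$ raises a register $v_{t+K}$. If rule $r$ gives $v_i$ its new value in a round $i>t$, then $r$ was also applied in round $i-1$, so
$$r(J_{i-2})\le J_{i-1}(v_i)<r(J_{i-1})=J_i(v_i).$$
By faithfulness, some $v_{i-1}\in E(r)$ was raised in round $i-1$. Moreover,
$$\mu_{J_{i-1}}(v_{i-1},v_i)\ge J_i(v_i)-J_{i-1}(v_{i-1}).$$

We obtain registers $v_t,\dots,v_{t+K}$, and $v_i=v_j$ for some $i<j$. By stability, the closed walk $v_i,\dots,v_j$ has weight at least $J_j(v_j)-J_i(v_i)>0$ in $J_j$. It contains a positive-weight cycle, so round $j+1$ is not quiet, which is a contradiction. Hence the method stops within any $K+2$ consecutive quiet rounds. ∎

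**Proof of Lemma 5.** For each register $v$ that is finite in $J_{\mathcal D}$, consider the first stage at which $v$ has its final value. Let $r_v$ be a rule that derives this value from the preceding stage $J$. Then $r_v(J)=r_v(J_{\mathcal D})=J_{\mathcal D}(v)$.

By Lemma A.1, each $u\in E(r_v)$ is finite in $J_{\mathcal D}$ and satisfies $J_{\mathcal D}(u)\le J(u)$. Thus $u$ reaches its final value strictly before $v$ does. Claims 1 and 2 therefore hold for the least set $S$ that contains $\mathit{out}$ and includes $E(r_v)$ for each $v\in S$.

For Claim 3, apply Lemma A.1 to the semi-grounding of $\mathcal P\cup\mathcal D'$ and to $J_{\mathcal D}\subseteq J_{\mathcal D'}$. If $v\in S$ is finite in $J_{\mathcal D'}$, then so is each $u\in E(r_v)$, and
$$J_{\mathcal D'}(u)-J_{\mathcal D}(u)\le J_{\mathcal D'}(v)-J_{\mathcal D}(v).$$
The claim follows by induction, starting at $\mathit{out}$. ∎

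## B Proofs for Section 4

We need a way to refer to a rule instance without fixing the numbers in it. Consider a program $\mathcal P$ and a finite set of objects that includes those of $\mathcal P$. A *pattern* consists of

- a rule or fact of $\mathcal P$;
- an object for each of its object variables; and
- for each ordinary numeric body atom, either a fact of $\mathcal P$ to match or the instruction to match the dataset.

A pattern and a functional dataset determine at most one semi-ground rule. Each semi-ground instance that is applicable to the closure arises in this way. The number of patterns is polynomial in the number of objects and does not depend on the numbers in the data.

**Proof of Theorem 7.** Suppose that $\mathcal P$ is such a program, with faithful assignment $E$. Let $k$ bound the number of object arguments of its limit predicates, and let $\rho$ bound the number of atoms in a rule body. Put
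$$n=(\rho+1)(k+1).$$
The number $K$ of registers over $O$ and the objects of $\mathcal P$ is at most a constant multiple of $w^k$. We can therefore fix $w$ such that
$$K(2n/w)^{k+1}\le 1/2.$$
This fixes the objects, the registers, and the patterns. The integers $\delta$ and $N$, with $1\le\delta\le N$, will be chosen in Step 4. Write $J_\omega$ for the closure on $\mathcal D_\omega$, fix a support for each instance, and put $\Delta=\lambda\delta+2\varepsilon$.

*Step 1: support registers are close to local reference values.*

For a register $v$ and a set $I$ of layers, let
$$\mathrm{best}(v,I,\omega)=\max\{J_{\omega'}(v)\mid \omega'\text{ is an instance that agrees with }\omega\text{ on }I\}.$$
The maximum ranges over instances of any shortfall, so it depends only on $N$, $v$, and the restriction of $\omega$ to $I$.

Call an instance $\omega$ of shortfall $\delta$ *good* if each $v$ in its support has a set $I_v$ of at most $k$ layers for which the *deficit*
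$$e_v=\mathrm{best}(v,I_v,\omega)-J_\omega(v)$$
is at most $2\Delta$. Deficits are clearly nonnegative. We claim that, for any fixed numbers $a_1,\dots,a_n$ of shortfall $\delta$, uniformly random slots give a good instance with probability at least $1/2$.

Let $\mathcal A_v$ be the set of all instances of shortfall $\delta$ with $v$ in their support. Let $\omega\in\mathcal A_v$, and let $\omega'$ be compatible with $\omega$. By Definition 6, passing from $\mathcal D_\omega$ to $\mathcal D_\omega\cup\mathcal D_{\omega'}$ raises $\mathit{out}$ by at most $\Delta$. Monotonicity and Lemma 5 thus give

$$
J_{\omega'}(v)\le J_\omega(v)+\Delta. \tag{13}
$$

A *partial instance* $\kappa$ chooses slots and numbers on a set $I$ of layers. Call $\kappa$ *rich for $v$* if, for any two instances extending $\kappa$, some member of $\mathcal A_v$ extending $\kappa$ is compatible with both.

Suppose that $\omega\in\mathcal A_v$ extends a rich $\kappa$. Let $\omega^*$ attain $\mathrm{best}(v,I,\omega)$, and let $\omega'\in\mathcal A_v$ be compatible with both $\omega$ and $\omega^*$. Applying (13) twice yields
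$$J_{\omega^*}(v)\le J_{\omega'}(v)+\Delta\le J_\omega(v)+2\Delta.$$
It therefore suffices to show that $\omega$ is likely to extend a rich partial instance on at most $k$ layers.

If $\kappa$ is not rich, fix two instances that witness this. Each member of $\mathcal A_v$ extending $\kappa$ is incompatible with one of them, and so shares a slot with it in a layer outside $I$. There is thus a set $X(\kappa)$ of at most $2n$ layer–slot pairs outside $I$ such that each of these members uses a pair in $X(\kappa)$.

Start with the empty partial instance. As long as the current $\kappa$ is not rich, branch over the pairs $(i,j)\in X(\kappa)$, extending $\kappa$ by slot $j$ and the fixed number $a_i$ in layer $i$. This tree has at most $(2n)^{k+1}$ nodes at depth $k+1$, and it does not depend on the random slots. If $\omega\in\mathcal A_v$ extends no rich partial instance on at most $k$ layers, then it extends one of these nodes. Each node is extended with probability $w^{-(k+1)}$. A union bound over the nodes and the $K$ registers proves the claim.

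*Step 2: deficits are computed locally.*

A *template* $\theta$ consists of

- a pattern $\pi$ with a head register $v$, and a set $I$ of at most $k$ layers;
- a set $U$ of body registers of $\pi$; and
- for each $u\in U$, a set $I_u$ of at most $k$ layers and a number $e_u\in\mathbb N$.

The *size* of $\theta$ is the largest $e_u$, or 0 if $U=\emptyset$. Templates do not depend on $N$ or $\delta$, and there are finitely many of each size.

For an instance $\omega$, let $r$ be the rule determined by $\pi$ and $\mathcal D_\omega$. Let $J$ be any interpretation to which $r$ is applicable and in which $J(u)=\mathrm{best}(u,I_u,\omega)-e_u$ for all $u\in U$. Define
$$g^N_\theta(\omega)=\mathrm{best}(v,I,\omega)-r(J).$$
We leave this undefined unless $r$ and $J$ exist, $E(r)=U$, and all the values involved are finite. Since $E$ is faithful, the choice of $J$ does not matter.

Rule $r$ depends on at most $\rho$ layers of $\omega$, and the reference values depend on at most $(\rho+1)k$ layers. As $\rho+(\rho+1)k<n$, function $g^N_\theta$ ignores at least one layer.

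Now let $\omega$ be good, and let $v$ be in its support. Let $\theta$ consist of a pattern for $r_v$, the set $I_v$, and the sets $I_u$ and deficits $e_u$ for $u\in E(r_v)$. Taking $J=J_\omega$ and using Lemma 5, we obtain

$$
e_v=g^N_\theta(\omega). \tag{14}
$$

*Step 3: hiding the shortfall.*

For $0\le\delta\le N$, define a distribution $\Pr^N_\delta$ on instances as follows. Choose the slots uniformly, and choose $z_1,\dots,z_{n-1}$ uniformly from $\{1,\dots,N\}$, all independently. Put $z_0=\delta$, $z_n=0$, and
$$a_i=2N+z_i-z_{i-1}.$$
The shortfall is $\delta$, and $N\le a_i\le 3N$ for each $i$.

Take a sample from $\Pr^N_0$, and add $\delta$ to $z_0,\dots,z_{i-1}$. This changes no number except $a_i$. The resulting distribution of $\mathbf z$ is within total variation distance $n\delta/N$ of the one used for $\Pr^N_\delta$. Since $g^N_\theta$ ignores a layer, it follows that

$$
\big|\Pr\nolimits^N_\delta[g^N_\theta=e]-\Pr\nolimits^N_0[g^N_\theta=e]\big|\le n\delta/N\qquad\text{for all }\theta\text{ and }e. \tag{15}
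$$

There are countably many pairs $(\theta,e)$ with $e\in\mathbb N$. By a diagonal argument, there is an infinite set $\mathcal N$ of integers along which all the limits
$$L(\theta,e)=\lim_{N\in\mathcal N}\Pr\nolimits^N_0[g^N_\theta=e]$$
exist. Clearly $\sum_e L(\theta,e)\le1$ for each $\theta$. By (15), we obtain the same limits under $\Pr^N_\delta$ for every fixed $\delta$.

*Step 4: choosing the scale.*

Put $T_0=0$. Given $T_h$, choose $T_{h+1}\ge T_h$ such that
$$\sum_{\theta\text{ of size}\le T_h}\ \ \sum_{e>T_{h+1}}L(\theta,e)<\frac1{2K}.$$
This is possible because the outer sum is finite and each inner sum is the tail of a convergent series. The numbers $T_h$ do not depend on $\delta$, so we can now fix $\delta$ with
$$\lambda\delta-2\varepsilon>T_K.$$

Call $\omega$ *exceptional* if $T_{h+1}<g^N_\theta(\omega)\le2\Delta$ for some $h<K$ and some $\theta$ of size at most $T_h$. This event is a union of events $[g^N_\theta=e]$ over a finite set of pairs $(\theta,e)$ that does not depend on $N$. Their limit probabilities sum to less than $1/2$. For a sufficiently large $N\in\mathcal N$, the event thus has probability below $1/2$ under $\Pr^N_\delta$. By Step 1, some instance $\omega$ in the range of $\Pr^N_\delta$ is good and not exceptional.

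Define the *height* of a support register $v$ of $\omega$ as 0 if $E(r_v)=\emptyset$, and otherwise as one more than the largest height in $E(r_v)$. By Lemma 5, all heights are below $K$.

We show by induction that a register $v$ of height $h$ satisfies $e_v\le T_{h+1}$. The template in (14) has size at most $T_h$, by the induction hypothesis. Since $\omega$ is good, $e_v\le2\Delta$. Since $\omega$ is not exceptional, $e_v\le T_{h+1}$. In particular, $e_{\mathit{out}}\le T_K$.

Finally, add $\delta$ to the number in some layer outside $I_{\mathit{out}}$. The new number is at most $4N$, so we obtain an instance of shortfall 0 that agrees with $\omega$ on $I_{\mathit{out}}$. Consequently,
$$e_{\mathit{out}}\ge(c-\varepsilon)-(c-\lambda\delta+\varepsilon)=\lambda\delta-2\varepsilon>T_K,$$
which is a contradiction. ∎

The remaining proofs use the following graph. The *chain* with $n$ layers and $w$ slots has vertices $s_0,\dots,s_n$ and $o_{ij}$, and an edge of weight 0 from each $o_{ij}$ to $s_i$. Using slot $j$ of layer $i$ means adding an edge from $s_{i-1}$ to $o_{ij}$. If each layer has such an edge, then the distance $d$ from $s_0$ to $s_n$ is the sum, over all layers, of the least weight of an added edge.

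**Proof of Corollary 8.** We verify Definition 6 with $\lambda=1$, and we write $M=2nN$. In each case, $\mathcal B$ includes an order on all objects.

For the capped sum, let $\mathcal B$ contain $\mathit{cap}(M)$, and represent the choice $(j,a)$ in layer $i$ by $\mathit{val}(o_{ij},a)$. Both conditions hold with $c=M$.

For maximum flow, let $\mathcal B$ contain an edge of capacity $4N$ from each $o_{ij}$ to a vertex $x$, and an edge of capacity $M$ from $x$ to the sink. Represent the choice $(j,a)$ in layer $i$ by an edge of capacity $a$ from the source to $o_{ij}$. Both conditions again hold with $c=M$.

For the last two queries, take the undirected chain, with one fact per edge, and give an added edge the weight $\eta(a)=4N-a$. Then $d=M+\delta(\omega)$ in $\mathcal D_\omega$. Attach two further leaves to $s_0$ by edges of weight $M$. The eccentricity of $s_0$ is $\max(M,d)$, and the diameter is $M+\max(M,d)$. The negated costs thus satisfy both conditions with $c=-M$ and $c=-2M$, respectively. ∎

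## C Proofs for Section 5

Each aggregate is continuous, monotone, and positively homogeneous, and it takes integer values at integer points.

### C.1 Upper Bounds of Theorem 10

Predicate $\mathit{sp}$ is defined by the fact $\mathit{sp}(\mathit{src},0)$ and the type-consistent rule $\mathit{sp}(x,m)\land\mathit{edge}(x,y,a)\to\mathit{sp}(y,m+a)$.

Rule (9) derives $\mathit{out}(f(\mathbf m))$ only for $\mathbf m\ge\mathbf d$, and it does so for $\mathbf m=\mathbf d$ when $\mathbf d\in\Gamma$. Since $f$ is monotone, this proves Claim 1.

If $f$ is concave, then $f\le\ell_\Gamma$ on all of $\mathbb R^q_{\ge0}$, because the two functions agree on an open set. The condition $\mathbf m\in\Gamma$ can then be dropped, and the resulting program is type-consistent.

For Claim 2, we need the following inequality.

**Lemma C.1.** *Assume that $f$ does not saturate. Let $\Gamma$ be a cell, let $\mathbf y\in\Gamma$, and let $\mathbf x\ge\mathbf 0$ satisfy $x_i\le y_i$ for all $i\in I_\Gamma$. Then*
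$$f(\mathbf x)\le\ell_\Gamma(\mathbf y)-\frac1q\sum_{i\in I_\Gamma}(y_i-x_i).$$

**Proof.** Call an integer point $\mathbf y$ *regular* if $f=\ell_\Gamma$ on $\mathbf y+\{0,1\}^q$. Each pair $(\mathbf x,\mathbf y)$ as in the lemma is a limit of such pairs that are rational and have $\mathbf y$ in the interior of $\Gamma$. A suitable multiple of such a rational pair is integral with $\mathbf y$ regular. By continuity and homogeneity, it suffices to treat this case.

If $\mathbf y$ is regular and $j\notin I_\Gamma$, then $\mathbf y+\mathbf 1_j$ is regular too. Indeed, let $\mathbf z\in\mathbf y+\{0,1\}^q$ with $z_j=y_j$. Then $f(\mathbf z)=f(\mathbf z+\mathbf 1_j)$, and since $f$ does not saturate, $f(\mathbf z+2\cdot\mathbf 1_j)$ has the same value. By raising the coordinates outside $I_\Gamma$, we thus reach a regular point $\mathbf y'\ge\mathbf x$ with $f(\mathbf y')=\ell_\Gamma(\mathbf y)$.

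Let $i\in I_\Gamma$. Then $f(\mathbf y')<f(\mathbf y'+\mathbf 1_i)$. Since $f$ does not saturate, each successive unit decrease of coordinate $i$, starting from $\mathbf y'$, lowers $f$ by at least 1. Hence
$$f(\mathbf x)\le f\big(\mathbf y'-(y_i-x_i)\mathbf 1_i\big)\le\ell_\Gamma(\mathbf y)-(y_i-x_i).$$
Set $I_\Gamma$ is nonempty because $f$ is positive in the interior of the orthant. Choosing the $i$ with the largest $y_i-x_i$ proves the lemma. ∎

We now verify rules (10)–(12). By induction on derivations, $\mathit{sp}_c(y,m)$ is entailed only if the distance to $y$ is at most $qm+c$. By induction on walks, it is entailed whenever some walk from $\mathit{src}$ to $y$ has length exactly $qm+c$.

In each application of (12), vector $\mathbf x=q\mathbf m+\mathbf c$ thus satisfies $\mathbf x\ge\mathbf d$. By Lemma C.1 with $\mathbf y=q\mathbf n+\mathbf c$, the derived cost is at least $f(\mathbf x)\ge f(\mathbf d)$. The cost $f(\mathbf d)$ itself is derived by choosing $q\mathbf m+\mathbf c=\mathbf d$, $\mathbf n=\mathbf m$, and a cell that contains $\mathbf d$.

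For an instance $r$ of (11), let $E(r)$ consist of its body register. For an instance of (12), let $E(r)$ consist of the registers $(\mathit{sp}_{c_i},t_i)$ with $i\in I_\Gamma$. This assignment is faithful, since each $m_j$ with $j\notin I_\Gamma$ occurs only in its own atom.

Condition (8) holds as well. In a solution of (11), we can lower $m$ and $m'$ together. In a solution of (12), lowering $m_i$ for $i\in I_\Gamma$ preserves all comparisons and lowers the cost by the same amount. The program is therefore strongly stable. Eliminating the auxiliary variables as in Section 2 preserves this, since the value of an applicable rule does not depend on the value of $Z$. ∎

### C.2 Lower Bounds of Theorem 10

**Lemma C.2.** *If $f$ is not concave, then, after renaming the variables, there are $\mathbf p\in\mathbb N^q$ with $p_1\ge1$ and integers $0\le\lambda_1<\lambda_2$ such that*

$$
f(\mathbf p+t\mathbf 1_1)=f(\mathbf p)+\begin{cases}\lambda_1t&\text{for }-1\le t\le0,\\ \lambda_2t&\text{for }0\le t\le1.\end{cases}
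$$

*If $f$ saturates, then it is not concave, and we can take $\lambda_1=0$.*

**Proof.** If $f$ is not concave, then it fails to be concave on some segment. After a perturbation, the segment lies in the open orthant and crosses the hyperplanes that define the cells one at a time. The slope of $f$ increases at some crossing. Near this point, $f=\max(\ell,\ell')$ for two distinct linear forms.

Choose a nearby rational point on the same hyperplane, and a variable whose coefficients in $\ell$ and $\ell'$ differ. Scaling the point by a suitable large integer gives $\mathbf p$.

If $f$ saturates, consider the axis-parallel line from Definition 9. On this line, $f$ is monotone and piecewise linear, with rational breakpoints and integer slopes. It is constant on an interval and rises later. At some breakpoint, it thus passes from slope 0 to a positive slope, and we scale this point instead. ∎

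Given $\mathbf p$ and an integer $M$, extend the chain as follows. Identify $s_n$ with $t_1$, add an edge of weight $(p_1-1)M$ from $\mathit{src}$ to $s_0$, and add an edge of weight $p_iM$ from $\mathit{src}$ to $t_i$ for each $i>1$. Also fix an order on the objects. The vector of distances is then $\mathbf d=M\mathbf p+(d-M)\mathbf 1_1$. By homogeneity,

$$
f(\mathbf d)=Mf(\mathbf p)+\begin{cases}\lambda_1(d-M)&\text{for }0\le d\le M,\\ \lambda_2(d-M)&\text{for }M\le d\le2M.\end{cases} \tag{16}
$$

**Strongly stable programs.** Let $f$ saturate, so that $\lambda_1=0$. Take $M=2nN$ and $\eta(a)=4N-a$. Then $0\le d\le2M$ in each union of two compatible instances, and $d=M+\delta(\omega)$ in $\mathcal D_\omega$. By (16), the negated cost has a cap, with $\lambda=\lambda_2$ and $c=-Mf(\mathbf p)$. Theorem 7 completes the proof of Claim 2.

**Type-consistent programs.** Let $f$ not be concave, and suppose that $\mathcal P$ is type-consistent on $\mathcal G_q$ and computes the cost. Take $w=2$, and choose $n$ so large that there are fewer than $2^n$ patterns.

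For $\mathbf j\in\{1,2\}^n$, let $\mathcal D(\mathbf j,\delta,\mathbf a)$ be the extended chain that uses only slot $j_i$ of each layer $i$, with weight $a_i$, and in which $M=\sum_ia_i-\delta$. Thus $d-M=\delta$. We call $(\delta,\mathbf a)$ the *parameters*. They are *admissible* if they are integers and $M$ and all $a_i$ are nonnegative. For fixed $\mathbf j$, all coefficients in the expressions (6) of a pattern are polynomials in the parameters.

*Step 1: applicability is determined by the signs of finitely many polynomials.*

Fix $\mathbf j$. Allow registers to take real values as well as $\pm\infty$, and read the rules as in (6). For admissible parameters, the closure is also the least model in this sense, because the coefficients $\gamma_u$ are nonnegative and so every such model contains all stages. A pattern is therefore applicable to the closure exactly when it is applicable to every real-valued model.

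There are finitely many registers, object facts, and patterns. After a finite case distinction on the object facts and the infinite values, the latter condition is thus a first-order formula in the parameters over the ordered field of reals. Each such formula is equivalent to a Boolean combination of polynomial inequalities [Tarski, 1951].

*Step 2: one circuit works throughout a box.*

A *circuit* for $\mathbf j$ consists of a set $S$ of registers containing $\mathit{out}$ and, for each $v\in S$, a pattern with head register $v$ and a set $U_v\subseteq S$ of its body registers. Each pattern must match only edges that are present for $\mathbf j$, and the relation "$u\in U_v$" must be acyclic. Using the head coefficients of its patterns, a circuit defines polynomials
$$\phi_v=\gamma_0+\sum_{u\in U_v}\gamma_u\phi_u$$
in the parameters. There are finitely many circuits.

Let $\Pi$ be the finite set containing, for all $\mathbf j$,

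- the polynomials from Step 1,
- the coefficients of all patterns, and
- the polynomial $\phi_{\mathit{out}}+Mf(\mathbf p)+\lambda_2\delta$ for each circuit.

Choose positive integers $\delta_0,b_1,\dots,b_n$ in this order, each sufficiently large given $\Pi$ and its predecessors. Consider the box
$$\delta_0\le\delta\le2n\delta_0,\qquad b_i\le a_i\le b_i+2\delta_0.$$
On this box, the lexicographically leading monomial of each nonzero polynomial in $\Pi$ dominates the sum of its other monomials. Each polynomial in $\Pi$ is thus either identically zero or of constant nonzero sign on the box. Also, $0<\delta\le M$ throughout the box.

For each $\mathbf j$, apply Lemma 5 to $\mathcal D(\mathbf j,\delta_0,\mathbf b)$, where $E(r)$ consists of the registers with $\gamma_u>0$. We obtain a circuit $C_{\mathbf j}$ with $U_v=E(r_v)$. By (16) and the choice of the box, it has the following properties:

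- (a) its patterns are applicable to the closure on $\mathcal D(\mathbf j,\delta,\mathbf a)$ for each integer point $(\delta,\mathbf a)$ of the box;
- (b) the head coefficients of the body registers outside $U_v$ are identically zero; and
- (c) $\phi_{\mathit{out}}=-Mf(\mathbf p)-\lambda_2\delta$ holds as an identity of polynomials.

*Step 3: crossing the corner.*

There are fewer than $2^n$ patterns, so not every $C_{\mathbf j}$ can contain a pattern that occurs for no other slot vector. Fix $\mathbf j$ such that each pattern of $C_{\mathbf j}$ also occurs in $C_{\mathbf j'}$ for some $\mathbf j'\ne\mathbf j$.

Put $M=\sum_ib_i+\delta_0$. Let $\mathcal D^*\in\mathcal G_q$ be the extended chain that uses both slots of each layer $i$, with weight $b_i$ in slot $j_i$ and weight $b_i+2\delta_0$ in the other.

Suppose that $\mathbf j'$ differs from $\mathbf j$ in $h\ge1$ layers. Keeping only the slots of $\mathbf j'$ gives a subset of $\mathcal D^*$ with $\delta=(2h-1)\delta_0$, whose parameters lie in the box. By (a) and monotonicity, each pattern of $C_{\mathbf j'}$ is applicable to $J_{\mathcal D^*}$. By the choice of $\mathbf j$, so is each pattern of $C_{\mathbf j}$.

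The patterns of $C_{\mathbf j}$ match only edges present for $\mathbf j$. Their coefficients in $\mathcal D^*$ are thus obtained by evaluation at the parameters $(-\delta_0,\mathbf b)$. The coefficients $\gamma_u$ are nonnegative there, because $\mathcal P\cup\mathcal D^*$ is type-consistent. By (b) and induction along the circuit, $J_{\mathcal D^*}(v)\ge\phi_v(-\delta_0,\mathbf b)$ for each register $v$ of $C_{\mathbf j}$. By (c), we get
$$J_{\mathcal D^*}(\mathit{out})\ge-Mf(\mathbf p)+\lambda_2\delta_0.$$
However, $d=M-\delta_0$ in $\mathcal D^*$, so by (16) the correct value is $-Mf(\mathbf p)+\lambda_1\delta_0$. This contradicts $\lambda_1<\lambda_2$ and completes the proof of Claim 3. ∎
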